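# Identification of Switching Dynamics from Large Noisy Data Sets: Polynomial Rates and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a long noisy record reveals about the hidden states and the switching law of a switched autoregressive system. Under large measurement noise, individual states and modes cannot in general be recovered, and ordinary Gaussian deconvolution gives their distribution only at a logarithmic rate. We show that the dynamics remove this barrier. For a stable system with $n$ modes, an exciting input and an arbitrary switching sequence, the distribution of the noise-free data is reconstructed from $N$ samples with Wasserstein error $O(N^{-\gamma})$. As the noise level $s$ grows, the optimal worst-case exponent is asymptotic to $\log(1/\rho_*)/(2(n-1)\log s)$, where $\rho_*$ is the joint spectral radius. Without excitation, the optimal worst-case rate is $\exp\{-(1+o(1))\sqrt{\log(1/\rho_*)\log N/(n-1)}\}$, and every analytic statistic can still be estimated at rate $N^{-1/2}$. As a consequence, nonparametric switching laws that depend on the hidden state, including those with unknown switching surfaces, are identified at a polynomial rate at every noise level.

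## 1 Introduction

Hybrid models describe processes in which a discrete mechanism selects, at each instant, one of several continuous dynamics. Identifying such a model has two parts: finding the coefficients of the subsystems, and finding the rule that switches among them [4]. Both are needed for prediction and control.

For the first part, a large data set can compensate for large noise. Vidal, Soatto, Ma and Sastry [5] observed that noise-free data satisfy one polynomial equation, the hybrid decoupling constraint, whichever subsystem is active. Hojjatinia, Lagoa and Dabbene [1, 2] removed the noise bias from the associated moment matrix and obtained consistent coefficient estimates. In [1] they left the identification of the switching dynamics as future work.

This second part is harder. Standard procedures assign a mode to each sample and then fit a classifier or count transitions [4], but under large noise the assignments are unreliable. The sequel [3] to [1] treats Markov switching in this way, and its convergence theorem lets the noise variance tend to zero. The recent errors-in-variables method [6] also estimates the mode sequence, and is assessed numerically. Likelihood theory is available for parametric models [7, 8].

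When switching depends in an unknown way on the unmeasured state, the problem resembles nonparametric regression with errors in variables. There the optimal rates under Gaussian noise are logarithmic [9]. Even the distribution of a general bounded signal can be recovered only with Wasserstein error of order $\log\log N/\log N$ [10, 11]. Dynamical structure has been exploited for linear filters driven by a finite alphabet [12], and for diffusions sampled fast enough to average out the noise [13]. Neither setting covers general switched systems.

In this paper we prove that the logarithmic barrier does not apply to stable switched autoregressive (SAR) systems.

- The empirical distribution of the noise-free data can be reconstructed at a polynomial rate, with no model for the switching and only finitely many noise moments (Theorem 1).
- Any piecewise Lipschitz switching law that depends on hidden outputs, inputs and past modes can be identified at a polynomial rate, under a margin condition (Theorem 2).
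- The leading constants in the reconstruction exponents are optimal in the worst case, and without stability the logarithmic barrier returns (Theorem 4).

To our knowledge, no polynomial rate was known for either problem at a fixed level of Gaussian noise.

The method gives the hybrid decoupling constraint a new use. Deconvolution is slow because resolving fine detail requires high powers of one noisy measurement. The constraint lets us replace a function of the present state by a low-degree polynomial times a function of the previous state. Stability makes the new function smoother than the old one. Repeating this step gives a polynomial of bounded degree in each sample, to which the bias correction of [1] applies.

### 1.1 Paper Organization

Section 2 states the problem. Section 3 develops the noise-free identities, and Section 4 turns them into estimators. Section 5 treats the switching law, and Section 6 allows estimated coefficients and noise parameters. Section 7 gives lower bounds and Section 8 concludes. The theorems are proved in the Appendix.

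### 1.2 Notation

We write $\iota=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th unit vector and $\delta_r$ for the point mass at $r$. The Wasserstein distance $W_1(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over 1-Lipschitz $f$. Equivalently, it is the least mean distance in a coupling of $\mu$ and $\mu'$.

For a polynomial $F=\sum_\alpha F_\alpha x^\alpha$ we use the submultiplicative norm
$$\|F\|_B=\sum_\alpha |F_\alpha|\,B^{|\alpha|},$$
where $|\alpha|$ is the total degree.

Positive constants $C,c$ may change from line to line. They depend on the model and on the fixed quantities in Section 2, but not on $N$, $B$, the noise level $s$ or the switching sequence. Constants $C_s$ may also depend on $s$.

## 2 Problem Statement

### 2.1 System Model

We use the model of [1], with $n\ge2$ distinct subsystems:
$$x_k=z_{\sigma(k),k},\qquad z_{i,k}=\sum_{j=1}^{n_a}a_{ji}x_{k-j}+\sum_{j=1}^{n_c}c_{ji}u_{k-j},\qquad y_k=x_k+\eta_k. \tag{1}$$
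Thus $z_{i,k}$ is the output predicted by subsystem $i$. Only $u$ and $y$ are observed.

Fix a window length $d\ge\max(n_a+1,n_c)$ and put
$$X_k=[x_k,\dots,x_{k-d+1}]^\top,\qquad U_k=[u_{k-1},\dots,u_{k-d}]^\top,\qquad r_k=(X_k,U_k).$$
Then $X_k=A_{\sigma(k)}X_{k-1}+v_{\sigma(k),k}$, where $A_i$ is a $d\times d$ companion matrix and $v_{i,k}=(\sum_jc_{ji}u_{k-j})\mathbf e_1$. Let $\rho_*$ be the joint spectral radius of $A_1,\dots,A_n$. It does not depend on $d$. Set $D=(n-1)(n_a+1)$.

**Assumption 1.**

- The system is stable under arbitrary switching, that is, $\rho_*<1$.
- For some $L\ge1$, $|x_k|\le L$ and $|u_k|\le L$ for all $k\ge 1-d$.
- The $\eta_k$ are i.i.d. and independent of the inputs, modes and initial outputs. For some $s\ge1$, $E\eta_k^{2D}\le(2D-1)!!\,s^{2D}$.
- The coefficients and the moments $m_h=E\eta_k^h$, $h\le D$, are known.

The moment bound holds with equality for $\mathcal N(0,s^2)$ noise. The last item is relaxed in Section 6. The switching sequence is arbitrary, and may even depend on future inputs.

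Some results need an input that distinguishes the subsystems. Define the *gap*
$$g_k=\min\Big\{1,\ \min_{i\ne j}|z_{i,k}-z_{j,k}|\Big\}.$$

**Assumption 2.** One of the following holds.

(a) $g_k\ge g_0>0$ for all $k$.

(b) The numbers $c_{11},\dots,c_{1n}$ are distinct, and the conditional densities of $u_k$ given the earlier inputs are uniformly bounded.

Throughout, we fix $\rho_*<\rho_0<\rho<1$ and put $\lambda=\log(1/\rho)$. By the theorem of Rota and Strang [14], there is a norm $\|\cdot\|$ on $\mathbb R^d$ such that
$$\|A_i^\top\zeta\|\le\rho_0\|\zeta\|\qquad\text{for all } i,\zeta. \tag{2}$$
We scale it to dominate the $\ell^1$ norm. For $\omega=(\xi,\xi')\in\mathbb R^{2d}$ we set $\|\omega\|=\|\xi\|+\|\xi'\|$.

### 2.2 Problem Definition

**Problem 1.** From $u_{1-d},\dots,u_{N-1}$ and $y_{1-n_a},\dots,y_N$, estimate
$$\mu_N=\frac1N\sum_{k=1}^N\delta_{r_k}\qquad\text{on }\Omega=[-L,L]^{2d}.$$
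If the modes are generated by a switching law, estimate that law as well.

The measure $\mu_N$ is the noise-free data set with the order of its windows forgotten. It also carries the mode labels, since $r_k$ determines $\sigma(k)$ whenever $g_k>0$.

## 3 Noiseless Case: Backward Expansions

Fix $B\ge L$. An *expansion of depth $l$ at time $k$*, where $0\le l\le k$, is an expression
$$\int F_\tau(x)\,e^{\iota\zeta_\tau^\top X_{k-l}}\,\nu(d\tau). \tag{3}$$
Here $\nu$ is a finite positive measure, and $F_\tau$ is a constant times a product of $l$ factors. The factor with index $t\in\{k-l+1,\dots,k\}$ is a complex polynomial of degree at most $n-1$ in $x_t,\dots,x_{t-n_a}$. The measure, frequencies and coefficients may depend on the model and the inputs, but not on the modes or outputs.

The *cost* of (3) is $\int\|F_\tau\|_B\,d\nu$, and its *bandwidth* is $\sup_\tau\|\zeta_\tau\|$. Its *truncation* is the polynomial $F=\int F_\tau\,d\nu$. We use the following immediate facts.

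- Costs add when expansions are added. Cost bounds multiply when the exponential in (3) is replaced by an expansion at time $k-l$.
- $F$ has degree at most $D$ in each variable, and $\|F\|_B$ is at most the cost.
- $F(x)$ differs from the value of (3) by at most $L\times\text{cost}\times\text{bandwidth}$.

### 3.1 The Hybrid Decoupling Constraint as an Interpolation Formula

Let $\varepsilon_{i,t}=x_t-z_{i,t}$, so that $\|\varepsilon_{i,t}\|_B\le C_1B$ for a constant $C_1\ge 1$. The constraint of [5] reads
$$\varepsilon_{1,t}\cdots\varepsilon_{n,t}=0. \tag{4}$$
It says that interpolation at the nodes $z_{1,t},\dots,z_{n,t}$ is exact at $x_t$.

**Lemma 1.** *For $t\ge1$, $e^{\iota\zeta^\top X_t}$ has an expansion of depth one with bandwidth at most $\rho_0\|\zeta\|$ and cost at most $(1+C_1B\|\zeta\|)^{n-1}$. Its truncation $F$ satisfies*
$$\|F-1\|_B\le CB\|\zeta\|\,(1+C_1B\|\zeta\|)^{n-1}.$$

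*Proof.* Apply Newton's interpolation formula to $z\mapsto e^{\iota\zeta_1z}$. The remainder vanishes at $x_t$ by (4). By the Hermite–Genocchi formula [15], a divided difference of order $j$ equals $1/j!$ times the average of the $j$-th derivative over convex combinations of the nodes. Hence
$$e^{\iota\zeta^\top X_t}=\sum_{j=0}^{n-1}\frac{(\iota\zeta_1)^j}{j!}\,\varepsilon_{1,t}\cdots\varepsilon_{j,t}\int\exp\Big(\iota\zeta^\top\sum_{i=1}^{j+1}\tau_i(A_iX_{t-1}+v_{i,t})\Big)\nu_j(d\tau),$$
where $\nu_j$ is the uniform probability on the simplex. This also holds when nodes coincide.

The frequencies $\sum_i\tau_iA_i^\top\zeta$ are bounded by (2). Since $1/j!\le\binom{n-1}{j}$, the $j$-th term costs at most $\binom{n-1}{j}(C_1B\|\zeta\|)^j$. The term $j=0$ truncates to $e^{\iota\zeta^\top v_{1,t}}$, which is within $C\|\zeta\|$ of 1. Summing over $j$ gives both bounds. ∎

### 3.2 A Cheaper Expansion When the Gaps Are Large

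Lemma 1 lowers the frequency at a cost that grows with the frequency. Lagrange interpolation avoids this growth, but it divides by gaps that depend on the unknown state. We perform this division with band-limited cutoffs. Let $\theta(z)=\sin z/z$ and, for $j\ge0$,
$$\Theta_{j,t}=\prod_{i<i'}\Big[1-\theta\big(2^j(z_{i,t}-z_{i',t})\big)\Big].$$
Since $|\theta(z)|\le\min(1,1/|z|)$,
$$|1-\Theta_{j,t}|\le C\min\{1,(2^jg_t)^{-1}\}. \tag{5}$$

**Lemma 2.** *Both $\Theta_{j,t}e^{\iota\zeta^\top X_t}$ and $(1-\Theta_{j,t})e^{\iota\zeta^\top X_t}$ have expansions of depth one with bandwidth at most $\rho_0\|\zeta\|+C_22^j$. Their costs are at most $C(2^jB)^{n-1}$ and $C(1+C_1B\|\zeta\|)^{n-1}$, respectively.*

*Proof.* We have
$$\theta(z)=\frac12\int_{-1}^1e^{\iota\tau z}\,d\tau,\qquad \frac{1-\theta(z)}{z}=-\frac\iota2\int_{-1}^1\!\int_0^1\tau e^{\iota\tau\tau'z}\,d\tau'\,d\tau .$$
Each $z_{i,t}-z_{i',t}$ is an affine function of $X_{t-1}$. Therefore $\Theta_{j,t}$ and $\Theta_{j,t}/\prod_{i'\ne i}(z_{i,t}-z_{i',t})$ are superpositions of exponentials in $X_{t-1}$, with frequencies of norm at most $C_22^j$. Their total masses are at most $C$ and $C2^{j(n-1)}$, respectively.

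Multiplying Lemma 1 by $1-\Theta_{j,t}$ gives the second expansion. The first comes from Lagrange's formula,
$$\Theta_{j,t}e^{\iota\zeta^\top X_t}=\sum_{i=1}^n\Big(\prod_{i'\ne i}\varepsilon_{i',t}\Big)\frac{\Theta_{j,t}}{\prod_{i'\ne i}(z_{i,t}-z_{i',t})}\,e^{\iota\zeta^\top(A_iX_{t-1}+v_{i,t})}.$$
This holds for distinct nodes because $x_t=z_{\sigma(t),t}$, and it extends to coinciding nodes by continuity. ∎

The next lemma shows that small gaps rarely accumulate, however the modes are chosen.

**Lemma 3.** *Under Assumptions 1 and 2, for $k\ge M\ge1$ and $0<\delta\le1$,*
$$E\prod_{l=0}^{M-1}(g_{k-l}+\delta)^{-1/2}\le C^M\delta^{-d}.$$

*Proof.* Case (a) is immediate. In case (b), take a $c\delta$-net of $[-L,L]^d$ with at most $C\delta^{-d}$ points. For each net point and each of the $n^M$ mode words, run the system from that point at time $k-M$, using the actual inputs. Denote the gaps of such a run by $g'_t$.

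Consider the true word and the net point nearest to $X_{k-M}$. If $c$ is small, stability gives $g_t+\delta\ge g'_t$ throughout that run. So the product in the lemma is at most the sum of $\prod_t(g'_t)^{-1/2}$ over all runs.

In a fixed run, $z_{i,t}-z_{j,t}$ equals $(c_{1i}-c_{1j})u_{t-1}$ plus a function of earlier inputs. The density bound gives $E[(g'_t)^{-1/2}\mid u_{t-2},u_{t-3},\dots]\le C$. Successive conditioning bounds the expected product by $C^M$, and summing over runs finishes the proof. ∎

Put $R_*=\max\{2,\,C_2/(\rho-\rho_0)\}$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $R\ge\max(R_*,\|\xi\|)$. Let $M$ be the least integer with $R\rho^M<R_*$. At each time $k\ge M$ there is an expansion of depth $M$, bandwidth at most $R_*$ and cost at most $(CB^{n-1})^M$, whose value $V_k$ satisfies*
$$E\big|V_k-e^{\iota\xi^\top X_k}\big|\le(R_*/R)^{2d+1}.$$

*Proof.* For $0\le l<M$ set $R_l=R\rho^l$ and $J_l=\lfloor\log_2(R_l/R_*)\rfloor$. Write $1=\sum_{j=0}^{J_l+1}\chi_{l,j}$, where
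$$\chi_{l,0}=\Theta_{0,k-l},\qquad \chi_{l,j}=\Theta_{j,k-l}-\Theta_{j-1,k-l}\ \ (1\le j\le J_l),\qquad\chi_{l,J_l+1}=1-\Theta_{J_l,k-l}.$$
Suppose $\|\zeta\|\le R_l$. By Lemma 2, $\chi_{l,j}e^{\iota\zeta^\top X_{k-l}}$ has an expansion of depth one with bandwidth at most $\rho_0R_l+C_22^{J_l}\le\rho R_l$ and cost at most $C(2^jB)^{n-1}$. For $j=J_l+1$, the cost bound uses $R_l\le R_*2^{J_l+1}$.

For a constant $T$ to be chosen, define
$$V_k=e^{\iota\xi^\top X_k}\sum_{j_0+\dots+j_{M-1}\le TM}\ \prod_{l=0}^{M-1}\chi_{l,j_l}.$$
Expand each term successively for $l=0,\dots,M-1$. The final bandwidth is at most $R\rho^M<R_*$, and the total cost is at most
$$2^{nTM}\sum_{j_0,\dots,j_{M-1}\ge0}\ \prod_l CB^{n-1}2^{-j_l}=(2^{nT+1}CB^{n-1})^M.$$

It remains to bound the omitted terms. Put $\delta=\rho^M<R_*/R$. Then $2^j\delta\le2$ for all $j\le J_l+1$, so (5) and $g_{k-l}\le1$ give
$$|\chi_{l,j}|\le C\min\{1,(2^jg_{k-l})^{-1}\}\le C\,2^{-j/2}(g_{k-l}+\delta)^{-1/2}.$$
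Summing over $j_0+\dots+j_{M-1}>TM$ and applying Lemma 3,
$$E\big|V_k-e^{\iota\xi^\top X_k}\big|\le2^{-TM/4}\,C^M\rho^{-dM}.$$
Choose $T$, independently of $B$ and $R$, so that this is at most $\rho^{(2d+1)M}$. ∎

## 4 Reconstruction in the Presence of Noise

### 4.1 On Polynomials in the Outputs

Following [1, Lemma 1], define
$$H_0=1,\qquad H_h(y)=y^h-\sum_{j=1}^h\binom hj m_jH_{h-j}(y)\quad(1\le h\le D).$$
Condition on the noise-free trajectory. By induction, $EH_h(y_t)=x_t^h$ and $E|H_h(y_t)|^2\le(C_0s)^{2h}$, for a constant $C_0\ge2L$. From now on $B=C_0s$.

If $F$ has degree at most $D$ in each variable, let $\widetilde F$ be obtained by replacing each $x_t^h$ with $H_h(y_t)$ in its monomials. Independence and Minkowski's inequality give
$$E\widetilde F=F(x),\qquad E|\widetilde F|^2\le\|F\|_B^2. \tag{6}$$

### 4.2 On the Fourier Coefficients of $\mu_N$

Let $K(R)=\prod_{l\ge0}(1+C_1BR\rho^l)^{n-1}$. For $b\ge1$ we have $\sum_{l\ge0}\log(1+b\rho^l)\le(\log b)^2/(2\lambda)+\log b+C$. Hence
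$$\log K(R)\le\frac{n-1}{2\lambda}\log^2R+C_s\log R\qquad(R\ge2). \tag{7}$$

**Lemma 5.** *For each $k$ with $\max(M,1)\le k\le N$, let $V_k$ be the value of an expansion of depth $M$ at time $k$, with cost at most $\Gamma$ and bandwidth at most $R$, where $R\ge1$. Then there is a statistic $S$ with*
$$E\Big|S-\frac1N\sum_kV_k\Big|\le C_s\,\Gamma R K(R)\sqrt{\frac{M+1}{N}}.$$

*Proof.* Apply Lemma 1 a further $l$ times, $0\le l\le k-M$, and let $F_{k,l}$ be the truncation of the result. Set
$$S=\frac1N\sum_k\widetilde F_{k,k-M}.$$
Condition on the noise-free trajectory. Since $|F_{k,k-M}(x)-V_k|\le L\Gamma K(R)R\rho^{k-M}$, the bias is at most $C\Gamma RK(R)/N$.

Put $G_{k,0}=F_{k,0}$ and $G_{k,l}=F_{k,l}-F_{k,l-1}$ for $l\ge1$. The last bound in Lemma 1 gives
$$\|G_{k,l}\|_B\le C_s\Gamma RK(R)\rho^l .$$
The statistic $\widetilde G_{k,l}$ involves only the $M+l+n_a$ measurements ending at time $k$. For fixed $l$, terms at least this far apart are therefore independent. By (6), the standard deviation of $N^{-1}\sum_k\widetilde G_{k,l}$ is at most
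$$C_s\Gamma RK(R)\,\rho^l\sqrt{2(M+l+n_a)/N}.$$
Summing over $l$ completes the proof. ∎

Write $\Phi_N(\omega)=\int e^{\iota\omega^\top r}\,d\mu_N(r)$.

**Lemma 6.** *Let Assumption 1 hold and let $R\ge\max(R_*,\|\omega\|)$.*

*(a) There is a statistic $\widehat\Phi(\omega)$ with*
$$E|\widehat\Phi(\omega)-\Phi_N(\omega)|\le N^{-1/2}\exp\Big\{\frac{n-1}{2\lambda}\log^2R+C_s\log R\Big\}.$$

*(b) Under Assumption 2, there is a statistic $\widehat\Phi(\omega)$ with*
$$E|\widehat\Phi(\omega)-\Phi_N(\omega)|\le C_s\big(R^\kappa N^{-1/2}+R^{-2d-1}\big),\qquad\kappa=\frac{(n-1)\log s}{\lambda}+C.$$

*Proof.* Write $\omega=(\xi,\xi')$. The factor $e^{\iota\xi'^\top U_k}$ is known and has modulus one. For (a), use Lemma 5 with $M=0$ and $\Gamma=1$, followed by (7).

For (b), multiply the expansions of Lemma 4 by this factor and apply Lemma 5 with bandwidth $R_*$. Here $M\le1+(\log R)/\lambda$, so $\Gamma\sqrt{M+1}\le(Cs^{n-1})^M\le C_sR^\kappa$. The omitted times $k<M$ contribute at most $M/N$. ∎

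The usual unbiased deconvolution estimator pays a factor $e^{s^2|\xi|^2/2}$ under Gaussian noise. Lemma 6(b) replaces that factor by a power of the frequency.

### 4.3 An Example

Consider the two subsystems $x_k=ax_{k-1}\pm u_{k-1}$, with $0<a<1$. Since $x_t-ax_{t-1}=\pm u_{t-1}$,
$$e^{\iota\xi x_k}=e^{\iota\xi a^kx_0}\prod_{l=0}^{k-1}\Big[\cos(\xi a^lu_{k-l-1})+\iota\,\frac{\sin(\xi a^lu_{k-l-1})}{u_{k-l-1}}\,(x_{k-l}-ax_{k-l-1})\Big].$$
Each output occurs in the product with degree at most two, so two noise moments suffice for every $\xi$. Only about $\log|\xi|/\log(1/a)$ factors are far from 1. If the inputs stay away from zero, each of these has norm $O(s)$, and their product is polynomial in $|\xi|$. Section 3 extends this calculation to systems whose gaps depend on the hidden state and can be arbitrarily small.

### 4.4 Reconstruction Algorithm

*Algorithm 1.* Let an integer $Q\ge1$ be given, and let $\mathcal W_Q=\frac{\pi}{2L}\{-Q,\dots,Q\}^{2d}$.

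Step 1. Compute $\widehat\Phi(\omega)$ from Lemma 6 for each $\omega\in\mathcal W_Q$, with $R=CQ$.

Step 2. Among probability measures $\mu$ on a grid of mesh $Q^{-2d-2}$ in $\Omega$, let $\widehat\mu$ minimize the convex function
$$\sum_{\omega\in\mathcal W_Q}\Big|\int e^{\iota\omega^\top r}d\mu(r)-\widehat\Phi(\omega)\Big|.$$

**Theorem 1.** *Let Assumption 1 hold. The following bounds are uniform over all switching sequences.*

*(a) For every input, Algorithm 1 with Lemma 6(a) and a suitable $Q$ satisfies*
$$E\,W_1(\widehat\mu,\mu_N)\le C_s\exp\Big\{-\sqrt{\frac{\lambda\log N}{n-1}}\Big\}.$$

*(b) Under Assumption 2, Algorithm 1 with Lemma 6(b) and $Q=\lceil N^\gamma\rceil$ satisfies*
$$E\,W_1(\widehat\mu,\mu_N)\le C_sN^{-\gamma},\qquad\gamma=\frac1{2\kappa+4d+2}=\frac{\lambda}{2(n-1)\log s+C}.$$

*(c) For every input and every $f$ that is real analytic, or of a Gevrey class, near $\Omega$, the average $N^{-1}\sum_kf(r_k)$ can be estimated with mean absolute error $O(N^{-1/2})$.*

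**Proof.** See Appendix A.

Part (c) also covers discrete statistics. Under Assumption 2(a), $1\{\sigma(k)=i\}=\chi(\varepsilon_{i,k})$ for any Gevrey function $\chi$ supported in $(-g_0,g_0)$ with $\chi(0)=1$. Taking $d$ large enough, the frequency of every fixed word of modes is then estimated at rate $N^{-1/2}$, with no model for the switching.

## 5 Identification of the Switching Law

Now suppose that the next mode is drawn according to the recent hidden history. Fix a memory $q\ge0$ and take $d\ge q+\max(n_a+1,n_c)$. Let $\phi_k$ be $r_k$ with the entry $x_k$ deleted, and put
$$\psi_k=(\phi_k,\sigma(k-1),\dots,\sigma(k-q)).$$
Let $\mathcal F_k$ be generated by the initial outputs and by the modes and inputs up to time $k$.

**Assumption 3.** There are an unknown function $p=(p_1,\dots,p_n)$ with values in the probability simplex, an unknown closed set $\mathcal G$ (possibly empty) and a constant $C_p$ such that:

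- $P(\sigma(k)=i\mid\mathcal F_{k-1})=p_i(\psi_k)$ for $k>d$.
- For each mode history, $p$ is $C_p$-Lipschitz in $\phi$ along every segment that avoids $\mathcal G$.
- $P\{g_k\le t\text{ or }\operatorname{dist}(\phi_k,\mathcal G)\le t\}\le C_pt$ for $k>d$ and $t>0$.

The set $\mathcal G$ contains the switching surfaces. The assumption allows Markov switching, state-dependent transition probabilities, piecewise linear systems and hysteresis.

The last item is a margin condition. Suppose the $c_{1i}$ are distinct and nonzero, and each input is drawn afresh from a bounded density. Then it holds for any finite union of hyperplanes, each of which involves either $u_{k-1}$ or outputs only.

Every $r\in\Omega$ determines the residuals of all subsystems at lags $0,\dots,q$. Label each lag by the subsystem with the smallest absolute residual, breaking ties by index. This defines a current mode $\sigma(r)$ and a history $\psi(r)$.

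*Algorithm 2.*

Step 1. Compute $\widehat\mu$ as in Theorem 1(b), and set $\Lambda=N^{\gamma/2}$.

Step 2. Among simplex-valued functions $h$ that are $\Lambda$-Lipschitz in $\phi$ for each mode history, let $\widehat p$ minimize
$$\int|h(\psi(r))-\mathbf e_{\sigma(r)}|^2\,d\widehat\mu(r).$$

**Theorem 2.** *Under Assumptions 1–3,*
$$E\,\frac1N\sum_{k=d+1}^N|\widehat p(\psi_k)-p(\psi_k)|^2=O(N^{-\gamma/2}).$$

**Proof.** See Appendix B.

If switching is deterministic, the most probable mode under $\widehat p$ is wrong only where $|\widehat p-p|^2\ge1/2$. The estimated partition therefore misclassifies an expected fraction $O(N^{-\gamma/2})$ of the true hidden histories.

## 6 Unknown Coefficients and Noise Parameters

The coefficients and noise moments can be estimated from the same record without affecting the rates.

**Theorem 3.** *Suppose the coefficients lie in a known compact set of models with $\rho_*<\rho$. If Assumption 2(b) is used, suppose the $c_{1i}$ are distinct throughout that set. Let estimates of the coefficients and of $m_1,\dots,m_D$ with error $O_P(N^{-1/2})$ be given. Round them to a grid of mesh $N^{-1/2}$ and use them in place of the true values. Then the rates in Theorems 1 and 2 hold in probability, possibly with a larger constant $C$ in $\gamma$.*

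**Proof.** See Appendix C.

The method of [1] supplies such coefficient estimates, up to relabelling, when the noise moments are known, $E\eta_k^{4n}<\infty$, and the second smallest eigenvalue of its noise-free moment matrix stays away from zero. Indeed, the corrected matrix is an unbiased average of finitely dependent terms with bounded variance. Its null vector is therefore estimated with error $O_P(N^{-1/2})$.

That vector lists the coefficients of $\prod_i\varepsilon_i$. The map from subsystems to this product is injective up to relabelling, by unique factorization. Its differential is also injective: if $\sum_i\dot\varepsilon_i\prod_{j\ne i}\varepsilon_j=0$, then $\varepsilon_i$ divides $\dot\varepsilon_i$, which has no $x_k$ term and so vanishes. A least-squares fit over the compact set thus inherits the rate.

## 7 Lower Bounds

Let the noise be $\mathcal N(0,s^2)$, the model known and the initial outputs zero. For a given input, define
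$$\mathcal R_N=\inf_{\widehat\mu}\max_\sigma E\,W_1(\widehat\mu,\mu_N).$$
The first three statements below concern the system
$$x_k=\rho_*x_{k-1}+(\sigma(k)-1)u_{k-1},\qquad\lambda_*=\log(1/\rho_*). \tag{8}$$

**Theorem 4.** *The following hold for all sufficiently large $N$.*

*(a) For (8) with $0<\rho_*<1$, there is an input with $|u_k|\le1$ such that*
$$\mathcal R_N\ge\frac{c}{\sqrt{\log N}}\exp\Big\{-\sqrt{\frac{\lambda_*\log N}{n-1}}\Big\}.$$

*(b) For (8) with $0<\rho_*<1$ and $s$ large enough, there is an input with $1/3\le|u_k|\le1$, so that Assumption 2(a) holds, and*
$$\mathcal R_N\ge\frac{c}{\log N}\,N^{-\gamma'},\qquad\gamma'=\frac{\lambda_*}{2(n-1)\log s-C}.$$

*(c) For (8) with $\rho_*=1$, there is an input with $|u_k|\le1$ such that $\mathcal R_N\ge c(\log N)^{-2}$. This holds even if $\sigma$ is restricted to sequences that keep $|x_k|\le n-1$.*

*(d) Take any stable model (1) with all $a_{n_ai}\ne0$ and with distinct $c_{1i}$. Let the input be bounded and i.i.d. with a bounded density. For $s$ large enough, $\mathcal R_N\ge N^{-C/\log s}$ with probability at least $1/2$ over the input.*

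**Proof.** See Appendix D.

Since $\rho$ can be taken arbitrarily close to $\rho_*$, parts (a) and (b) show that the leading constants in Theorem 1(a) and (b) cannot be improved in general. Part (c) shows that bounded trajectories alone do not suffice. Part (d) and Theorem 1(b) give $E\mathcal R_N=N^{-\Theta(1/\log s)}$ for generic stable systems under a random input.

## 8 Conclusion and Future Work

A long noisy record of a stable SAR system determines the distribution of its hidden trajectory, and the law of its switching, with polynomially small error. The reason is that the hybrid decoupling constraint trades a high degree in one measurement for a bounded degree in logarithmically many.

Several questions remain. The exponents are sharp to leading order for worst-case systems and inputs, while for random inputs we determined only their order. We do not claim that the exponent in Theorem 2 is optimal, since a regular switching law may be easier to learn than an arbitrary sequence. The constants can be large, and no numerical evaluation is given here. Process noise destroys the exact constraint (4) and is not covered.

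## Appendix

### A. Proof of Theorem 1

Fitting a probability measure to estimated moments is a standard step; see [11]. Let
$$\mathcal E=\sum_{\omega\in\mathcal W_Q}|\widehat\Phi(\omega)-\Phi_N(\omega)|.$$
Rounding $\mu_N$ to the grid changes each of these Fourier coefficients by at most $CQ^{-2d-1}$. The optimality of $\widehat\mu$ therefore gives
$$\sum_{\omega\in\mathcal W_Q}\Big|\int e^{\iota\omega^\top r}d(\widehat\mu-\mu_N)\Big|\le2\mathcal E+C/Q.$$

Let $f$ be 1-Lipschitz on $\Omega$ with $f(0)=0$. Extend it by reflections to a 1-Lipschitz function of period $4L$ in each variable. Convolution with a product Jackson kernel gives a trigonometric polynomial with frequencies in $\mathcal W_Q$, coefficients bounded by $C$, and uniform error at most $C/Q$. Hence
$$W_1(\widehat\mu,\mu_N)\le C(\mathcal E+1/Q).$$

(a) By Lemma 6(a), there is a constant $C_s'$ such that
$$Q\,E\mathcal E\le N^{-1/2}\exp\Big\{\frac{n-1}{2\lambda}(\log Q+C_s')^2\Big\}.$$
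Take the largest $Q$ with $\log Q+C_s'\le\sqrt{\lambda\log N/(n-1)}$. The right side is then at most 1, which proves the claim. The finitely many $N$ for which no such $Q$ exists are absorbed in the constant.

(b) By Lemma 6(b), $E\mathcal E\le C_s(Q^{2d+\kappa}N^{-1/2}+1/Q)$. The stated $Q$ balances the two terms.

(c) Multiply $f$ by a Gevrey cutoff equal to 1 on $\Omega$, and periodize with a large period. On $\Omega$ this gives $f=\sum_\omega f_\omega e^{\iota\omega^\top r}$, a sum over a lattice with $|f_\omega|\le C_f\exp(-|\omega|^\beta)$ for some $\beta>0$. Use the estimator $\sum_\omega f_\omega\widehat\Phi(\omega)$, with Lemma 6(a) and $R=C(1+|\omega|)$. The error bounds are summable, because $\exp(-|\omega|^\beta)$ outweighs $\exp(C_s\log^2R)$. ∎

### B. Proof of Theorem 2

Constants in this proof may depend on $s$ and $C_p$, and sums run over $d<k\le N$. Let $\widehat{\mathcal L}(h)$ be the objective in Algorithm 2, and put
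$$\mathcal L(h)=\frac1N\sum_k|h(\psi_k)-\mathbf e_{\sigma(k)}|^2,\qquad \mathcal D(h)=\frac1N\sum_k|h(\psi_k)-p(\psi_k)|^2.$$

*Transfer of labels.* Let $W=W_1(\widehat\mu,\mu_N)$. Couple $r\sim\widehat\mu$ with a uniform index $k$ so that the mean of $|r-r_k|$ is $W$. Suppose that $k>d$, that $g_k,\dots,g_{k-q}>1/\Lambda$, and that $|r-r_k|\le c/\Lambda$. Then the labels of $r$ are the true modes, and the two losses differ by at most $C\Lambda|r-r_k|$. All losses are at most 2. Markov's inequality and Assumption 3 therefore give
$$E\sup_h|\widehat{\mathcal L}(h)-\mathcal L(h)|\le C(\Lambda\,EW+\Lambda^{-1}+N^{-1})\le CN^{-\gamma/2}. \tag{9}$$

*Randomness of the modes.* The vectors $\Delta_k=\mathbf e_{\sigma(k)}-p(\psi_k)$ are bounded martingale differences. Put $\mathcal M(h)=N^{-1}\sum_kh(\psi_k)^\top\Delta_k$. Expanding the square shows that $\mathcal L(h)-\mathcal D(h)+2\mathcal M(h)$ does not depend on $h$.

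Partition the range of $\psi$ into at most $Ct^{-2d}$ cells, each with a single mode history and diameter at most $t$. The event that $\psi_k$ lies in a given cell belongs to $\mathcal F_{k-1}$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$E\sup_h|\mathcal M(h)|\le C\Lambda t+\sum_{\text{cells }I}E\Big|\frac1N\sum_k1\{\psi_k\in I\}\Delta_k\Big|\le C\Lambda t+Ct^{-d}N^{-1/2}. \tag{10}$$
Take $t=N^{-\gamma}$. Since $\gamma\le1/(4d)$, this is at most $CN^{-\gamma/2}$.

*Approximation.* Let $N$ be large enough that $\Lambda\ge C_p$. Fix a mode history, and consider the points at distance more than $2/\Lambda$ from $\mathcal G$. Two such points within $2/\Lambda$ of each other are joined by a segment that avoids $\mathcal G$. At any two points, the values of $p$ differ by at most $\sqrt2$. Thus $p$ is $\Lambda$-Lipschitz on this set.

Extend it by Kirszbraun's theorem and project onto the simplex. This gives an admissible $h^*$ with $E\mathcal D(h^*)\le C/\Lambda$. By the optimality of $\widehat p$,
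$$\mathcal D(\widehat p)\le\mathcal D(h^*)+2\sup_h|\widehat{\mathcal L}(h)-\mathcal L(h)|+4\sup_h|\mathcal M(h)|.$$
Now apply (9) and (10). ∎

### C. Proof of Theorem 3

Inequality (2) persists near a given model if $\rho_0$ is slightly increased. By compactness, the tuning constants can therefore be fixed for a neighbourhood of the whole model set.

We use Le Cam's discretization argument. For a large constant $K_0$, the rounded estimate lies within $\epsilon=K_0/\sqrt N$ of the truth with probability close to one. The number of grid points in this ball is bounded in $N$. By a union bound, it suffices to treat a deterministic nominal model and deterministic nominal moments within $\epsilon$ of the truth.

Let $x'$ be the trajectory of the nominal model with the true modes, inputs and initial outputs. Stability gives $|x'_k-x_k|\le C\epsilon$. The nominal expansions are exact for $x'$. For large $N$, the second-moment bound in (6) remains valid after enlarging $C_0$.

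The nominal polynomials $H'_h$ satisfy $|EH'_h(y_t)-(x'_t)^h|\le C_s\epsilon$. Telescoping within each monomial gives
$$|E\widetilde F-F(x')|\le C_s\epsilon\sum_\alpha|F_\alpha|\,|\alpha|\,B^{|\alpha|}\le C_s\epsilon\|F\|_{2B}.$$
After doubling $B$, this extra bias has the same order as the bound in Lemma 5. The Fourier coefficients for $x'$ and $x$ differ by at most $CR\epsilon$, which is absorbed as well. Thus Lemma 6(a) persists.

In Lemma 4 we only need $R\le CN^\gamma$, so $\delta\ge cN^{-\gamma}\gg\epsilon$. For large $N$, the nominal gaps therefore satisfy $g'_t+\delta\ge(g_t+\delta)/2$. Increasing $T$ by 2 absorbs this loss, so Lemma 6(b) persists.

Finally, the residuals used for labelling change by $O(\epsilon)=o(1/\Lambda)$, so (9) is unaffected. The proofs in Appendices A and B now apply. ∎

### D. Proof of Theorem 4

For densities $f^+,f^-$, let $\Delta(f^+,f^-)=\int(f^+-f^-)^2/(f^++f^-)$. This is at most 2 and dominates the squared Hellinger distance. The squared total variation distance between two product laws is therefore at most the sum of $\Delta$ over their factors.

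We use Le Cam's method with two priors [17, Chapter 2]. Suppose the two observation laws have total variation distance at most $1/2$. Suppose also that, for some 1-Lipschitz $f$, the priors place $\int f\,d\mu_N$ in two sets at distance $\epsilon$ from each other, each with probability at least $0.9$. Then $\mathcal R_N\ge c\epsilon$.

The following moment-matching bound is standard [11, 16].

**Lemma 7.** *Let $P^\pm$ be probability measures on a common set of diameter $b$ in a Euclidean space, with equal moments of all degrees less than $J\ge1$. Let $f^\pm$ be the densities of $P^\pm*\mathcal N(0,s^2I)$, and put $v=b^2/s^2$. Then*
$$\Delta(f^+,f^-)\le4e^{2v}(ev/J)^J.$$

*Proof.* Translate so that $P^-$ has mean zero. All support points then have norm at most $b$. If $\varphi$ is the noise density, Jensen's inequality gives $f^-\ge e^{-v/2}\varphi$. With $P=P^+-P^-$,
$$\int\frac{(f^+-f^-)^2}{\varphi}=\iint e^{x^\top x'/s^2}\,dP(x)\,dP(x')\le4\sum_{j\ge J}\frac{v^j}{j!}\le4e^v\Big(\frac{ev}{J}\Big)^J.\qquad∎$$

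**Parity priors.** Let $w_1,\dots,w_M$ be i.i.d. $\mathrm{Binomial}(n-1,\frac12)$. Let $P^+$ and $P^-$ be their laws conditioned on $\sum_tw_t$ being even and odd. Suppose that we observe $b_tw_t$ in independent $\mathcal N(0,s'^2)$ noise, for known numbers $b_t$.

A single binomial variable has the same moments of degree less than $n-1$ under either parity, because a finite difference of order $n-1$ annihilates those powers. Let $f_t^\pm$ be the corresponding densities of the $t$-th observation. Lemma 7 and the bound $\Delta\le2$ give $\Delta(f_t^+,f_t^-)\le(Cb_t^2/s'^2)^{n-1}$.

The joint densities under $P^\pm$ are
$$\prod_t\frac{f_t^++f_t^-}{2}\ \pm\ \prod_t\frac{f_t^+-f_t^-}{2}.$$
Their divergence therefore equals
$$2\prod_{t=1}^M\tfrac12\Delta(f_t^+,f_t^-)\le2\prod_{t=1}^M(Cb_t^2/s'^2)^{n-1}. \tag{11}$$

**Parts (a) and (b).** Divide time into blocks. At step $t\le M$ of a block, use mode $w_t+1$ and let the driving input be $b_t=\rho_*^to_t$. Here the $o_t$ are odd integers, with $o_M<0$ and all others positive. In (a) take $|o_t|=1$. In (b) let $|o_t|$ be the largest odd integer not exceeding $\rho_*^{-t}$, so that $1/3\le|b_t|\le1$.

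End each block with a fixed number of steps in mode 1 with input 1, enough to make $|x|\le1/4$. Fill any leftover time in the same way. The two priors draw the words of the blocks independently from $P^+$ and from $P^-$.

Put $h=\rho_*^M$. At step $M$ of a block, the output is $h(x_{\rm start}+\sum_to_tw_t)$, where $|x_{\rm start}|\le1/4$. Consider the 1-Lipschitz function
$$f(r_k)=\min\{\operatorname{dist}(x_k,2h\mathbb Z),\ \max(-u_{k-1},0)\}.$$
It vanishes except at step $M$ of a block. There it is at most $h/4$ under $P^+$ and at least $3h/4$ under $P^-$. So the priors separate $\int f\,d\mu_N$ by at least $ch/M$.

The linear map from the sequence $(\sigma(k)-1)u_{k-1}$ to the outputs has norm at most $1/(1-\rho_*)$. Suppose we observe that sequence in white Gaussian noise of level $s'=(1-\rho_*)s$. We can then simulate $y$ by applying the map and adding independent Gaussian noise. It therefore suffices to make (11) at most $1/(4N)$.

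In (a), (11) is at most $2C^M\rho_*^{(n-1)M(M+1)}$, so we can take
$$M=\sqrt{\frac{\log N}{(n-1)\lambda_*}}+O(1).$$
In (b), it is at most $2(C/s^2)^{(n-1)M}$, so we can take
$$M=\Big\lceil\frac{\log(8N)}{2(n-1)\log s-C}\Big\rceil .$$
In both cases $\mathcal R_N\ge c\rho_*^M/M$, which is the claim.

**Part (c).** Let $M=\lceil2\log N\rceil$ and $h=c_0/M$, with $c_0\le1/2$. A block first runs the word with input $h$. It then takes one step in mode 1 with input 1, and finally repeats the word with input $-h$. The state returns to zero and never exceeds $n-1$ in modulus. Leftover time has input zero.

The function $\min\{\operatorname{dist}(x_k,2h\mathbb Z),\max(u_{k-1}-\frac12,0)\}$ separates the priors by $ch/M$. The map from $(hw_t)_{t\le M}$ to the outputs of a block has norm at most $M+1$, so we may take $s'=s/(M+1)$. For small $c_0$, (11) is at most $2e^{-M}\le2N^{-2}$. Hence $\mathcal R_N\ge c/M^2$.

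**Part (d).** Let $M=\lceil2\log N/\log s\rceil$. Each block runs a word $w\in\{1,\dots,n\}^M$, followed by $\lceil C\log N\rceil$ steps in mode 1. Call the block length $N_0$. Leftover time is in mode 1.

Let the reference trajectory be the one that always uses mode 1. For a given block, let $r_t^w$, $1\le t\le N_0$, be the windows obtained by starting that block from the reference state. By stability, they differ from the true windows by at most $N^{-2}$. Using them instead changes the observation law by $o(1)$ in total variation, and changes $\mu_N$ by at most $N^{-2}$ in $W_1$. We make this replacement. Given the input, independent words now produce independent blocks.

*Priors.* Almost surely, the $n$ predictions $z^w_{i,t}$ are distinct at every step of every word. Define
$$\Upsilon(w)=\prod_{t=1}^M\prod_{i\ne w_t}\big(z^w_{w_t,t}-z^w_{i,t}\big)^{-1}.$$
Then $\sum_w\Upsilon(w)F(x_1^w,\dots,x_M^w)=0$ whenever $\deg F<(n-1)M$. This is a case of the Euler–Jacobi identity. Indeed, summing over $w_M$ takes a divided difference of order $n-1$ in $x_M$, at nodes that are affine in the earlier outputs. This lowers the degree by at least $n-1$, and induction on $M$ applies.

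Let $P^\pm$ be the normalized positive and negative parts of $\Upsilon$. They have disjoint supports. The remaining outputs of the block are affine in the first $M$, so the whole output vector has the same moments of degree less than $(n-1)M$ under $P^+$ and $P^-$. By stability, its possible values form a set of squared diameter at most $CM$. For large $s$, Lemma 7 gives
$$\Delta\le4(C/s^2)^{(n-1)M}\le4s^{-M}\le4N^{-2}.$$
The two observation laws are thus at total variation distance $o(1)$. This remains true if $P^+$ and $P^-$ are exchanged in some blocks.

*Isolated atoms.* Call a block *good* if every $r_M^w$ is at distance at least $\delta=e^{-C_3M}$ from every $r_t^{w'}$ with $(w',t)\ne(w,M)$. For a large constant $C_3$, a block is good with probability at least $3/4$, as we now show.

For $t\ne M$, compare the most recent input in the two windows. The total failure probability is at most $CN_0\delta$, which tends to zero.

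For $t=M$, let $j$ be the last position at which $w$ and $w'$ differ. The difference $x_j^w-x_j^{w'}$ is a nonzero multiple of the latest input plus a function of earlier inputs. By a union bound, with probability at least $7/8$ its modulus exceeds $cn^{-2M}$ for all pairs of words. After step $j$, the difference of the $n_a$-dimensional states is multiplied by companion matrices, which are invertible because $a_{n_ai}\ne0$. At step $M$ it therefore has norm at least $\delta$.

By Markov's inequality, with probability at least $1/2$ at least half of the blocks are good. Fix such an input.

*A separating function.* For block $\beta$, define the signed measure
$$\nu_\beta=\sum_w(P^+-P^-)(w)\sum_{t=1}^{N_0}\delta_{r_t^w},$$
and let $\widehat\nu_\beta$ be its Fourier transform. In a good block, $\nu_\beta$ has a $\delta$-isolated atom of absolute mass at least $n^{-M}$.

Fix a smooth function $\chi(r)=\int e^{\iota\omega^\top r}\check\chi(\omega)\,d\omega$ supported in the open unit ball, with $\chi(0)=1$. Rescale it by $\delta$, centre it at that atom and integrate against $\nu_\beta$. This gives
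$$n^{-M}\le\int|\widehat\nu_\beta(\omega/\delta)|\,|\check\chi(\omega)|\,d\omega.$$
Sum over the good blocks. Since $\int(1+|\omega|)|\check\chi(\omega)|\,d\omega<\infty$, some $\omega$ satisfies
$$\sum_\beta|\widehat\nu_\beta(\omega/\delta)|\ge c(1+|\omega|)\,n^{-M}N/N_0.$$
Let $f$ be the real or the imaginary part of $\delta(1+|\omega|)^{-1}e^{\iota\omega^\top r/\delta}$. Both choices are 1-Lipschitz and bounded by 1, and one of them satisfies
$$\sum_\beta\Big|\int f\,d\nu_\beta\Big|\ge c\,\delta\, n^{-M}N/N_0.$$

Exchange $P^+$ and $P^-$ in the blocks where the integral is negative. The two prior means of $\int f\,d\mu_N$ then differ by at least $c\delta n^{-M}/N_0$, which exceeds $N^{-C/\log s}$ for large $N$. Under either prior, the standard deviation of $\int f\,d\mu_N$ is at most $\sqrt{N_0/N}$. This is negligible in comparison when $s$ is large. Chebyshev's inequality and Le Cam's method complete the proof. ∎
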